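# Oracle properties of robust smooth-threshold estimating equations with a diverging number of repeated measurements

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper studies the robust smooth-threshold estimating equations of Fu, Li and Wang (2020) when the number $m$ of measurements per subject grows with the number $n$ of subjects. Their oracle theorem assumes that $m$ is bounded and that the number of covariates satisfies $p_n^3/n\to0$, and they leave diverging $m$ open. We treat the same estimator, with its unstructured working correlation matrix computed from the same data. For bounded covariates, the dimension condition becomes $s_n^2/n\to0$, where $s_n$ is the number of active covariates, and $p_n$ may grow exponentially. The oracle property holds if $m^3/n\to0$ in general marginal models, if $m^2/n\to0$ when the scores of different subjects have comparable second moments, and if $m/n\to0$ in linear models with symmetric errors. Each of these three orders is sharp. For symmetric, weakly dependent errors and $m/n\to\gamma\in(0,1)$, the estimator remains asymptotically normal, its variance is multiplied by $1/(1-\gamma)$, and dividing the sandwich standard errors by $1-m/n$ restores valid inference.

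**Keywords:** Diverging cluster size; Oracle property; Tukey's biweight; Variable selection; Working correlation matrix.

## 1 Introduction

Many longitudinal studies record a large number of covariates and also follow each subject over many visits. An unstructured working correlation matrix is attractive for such data because it needs no model for the dependence. However, it has $m(m-1)/2$ free entries when there are $m$ visits, and they are estimated from the same residuals that they weight. It is therefore important to know how large $m$ may be before inference on the selected coefficients fails.

Ueki (2009) introduced smooth-threshold estimating equations, and Li et al. (2013) adapted them to generalized estimating equations (GEE). Fan et al. (2012) and Lv et al. (2015) studied robust selection with bounded scores. Wang (2011) and Wang et al. (2012) allowed a diverging number of covariates under cubic growth conditions. Fu et al. (2020) combined Tukey's biweight score with a robust unstructured working correlation matrix. Their Proposition 2 gives the oracle property of this estimator, called RTGEE, when $p_n^3/n\to0$, and their last section lists diverging $m$ as an open problem. Since then, Li and Fu (2021) have allowed exponentially many covariates in a robust empirical likelihood with a fixed set of basis matrices. Wang et al. (2026) have treated a robust penalized mixed model under a square-root sparsity condition. Zhou and Zhang (2026) have obtained oracle inference with a cross-fitted covariance when $s_n^3/n\to0$ and the cluster size is fixed.

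Less is known for long clusters. Xie and Yang (2003) allowed them for a fixed number of covariates and a given working correlation matrix. Bai et al. (2019) studied linear panels with a sparse covariance matrix. In the generalized method of moments, estimating the weight matrix is known to cause bias (Altonji and Segal, 1996; Newey and Smith, 2004), and Koenker and Machado (1999) gave a cubic condition on the number of moments. For Gaussian least squares, the variance inflation caused by an unrestricted covariance estimate is classical (Grizzle and Allen, 1969; see also Hausman and Kuersteiner, 2008; Chaudhuri, 2026). Westgate (2013) proposed a related small-sample correction for GEE. These results do not cover a redescending score with an in-sample unstructured matrix of growing size.

In this article, we determine how fast $m$ may grow for RTGEE, and we weaken its dimension condition at the same time. Under the regularity conditions of Section 3, the results are as follows.

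| Setting | The oracle property holds if | At the boundary |
|---|---|---|
| General marginal model | $m^3/n\to0$ | The limit can have nonzero mean |
| Comparable second moments of the scores | $m^2/n\to0$ | The limit can have nonzero mean |
| Linear model with symmetric errors | $m/n\to0$ | The limit can have variance $1/(1-\gamma)$ |

The first two rows follow from one explicit bias formula, which gives a necessary and sufficient condition. We also show that no restriction on $m$ is needed when the working matrix comes from other subjects.

Section 2 describes the estimator. Section 3 states its asymptotic properties. Section 4 gives examples, which prove sharpness. Section 5 concludes, and the Appendix contains the proofs.

## 2 Robust smooth-threshold GEE

### 2.1 Methodology

Subject $i=1,\ldots,n$ has responses $Y_i=(y_{i1},\ldots,y_{im})^T$ and fixed covariates $x_{ij}\in\mathbb R^{p_n}$. Subjects are independent, $m$ may depend on $n$, and $N=nm$. Let $\eta_{ij}=x_{ij}^T\beta$, $\mu_{ij}=g(\eta_{ij})$, $D_i=\partial\mu_i/\partial\beta^T$ and $A_i=\phi\,\mathrm{diag}\{v(\mu_{ij})\}$. The true parameter $\beta_0$ has support $\mathscr A_0$, of size $s_n\ge1$.

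Applying $\psi_b(t)=t(1-t^2/b^2)^2\,1(|t|\le b)$ entrywise, define
$$\psi_i(\beta)=\psi_b\{A_i^{-1/2}(Y_i-\mu_i)\},\qquad h_i(\beta)=W_i\{\psi_i(\beta)-C_i(\beta)\}.$$
The diagonal matrix $W_i$ contains leverage weights in $[0,1]$, which depend only on the covariates. The entries $C_{ij}(\eta_{ij})$ of $C_i$ are known corrections such that $Eh_i(\beta_0)=0$. The working correlation matrix of Fu et al. (2020) is $R_{un}=\hat\Lambda^{-1}R_u\hat\Lambda^{-1}$, where
$$R_u(\beta)=\frac1n\sum_{i=1}^n\psi_i(\beta)\psi_i(\beta)^T,\qquad \hat\Lambda(\beta)=\{\mathrm{diag}\,R_u(\beta)\}^{1/2}.$$
With $\hat Q(\beta)=R_{un}(\beta)^{-1}$, the RTGEE estimator solves
$$(I-\Delta)U_n(\beta)+\Delta\beta=0,\qquad U_n(\beta)=\sum_{i=1}^nD_i^TA_i^{-1/2}\hat Q(\beta)h_i(\beta).\tag{1}$$
Here $\Delta$ is diagonal with entries $\Delta_k=\min\{1,\lambda/|\hat\beta_k^{(0)}|^{1+\tau}\}$, where $\tau>0$ and $\hat\beta^{(0)}$ is an initial estimator. The selected set is $\mathscr A=\{k:\Delta_k\ne1\}$. The constants $b$ and $\phi$ are fixed. An estimated scale is considered in Appendix A.5.

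### 2.2 Population quantities

Quantities without an argument are evaluated at $\beta_0$. Let $X_i$ be the $m\times s_n$ matrix of active covariates divided by $\sqrt N$. Let $Z_i$ consist of the active columns of $A_i^{-1/2}D_i/\sqrt N$, and put $\Gamma_i=-\mathrm{diag}(\partial h_{ij}/\partial\eta_{ij})$. Define
$$S=ER_u,\qquad \Lambda=(\mathrm{diag}\,S)^{1/2},\qquad L=S^{-1/2}\Lambda,\qquad Q=L^TL,$$
$$\Sigma=\sum_iZ_i^TQ\,E(\Gamma_i)X_i,\qquad B=\sum_iZ_i^TQ\,\mathrm{Cov}(h_i)\,QZ_i.$$
These are the sandwich matrices of an oracle who knows both $\mathscr A_0$ and $Q$. For nonrandom unit vectors $\alpha_n\in\mathbb R^{s_n}$, let
$$T_n=\sqrt N\,\alpha_n^TB^{-1/2}\Sigma\,(\hat\beta-\beta_0)_{\mathscr A_0}.$$
Up to sign and the use of finite-$n$ matrices, this is the statistic in Proposition 2 of Fu et al. (2020).

Finally, define the standardized scores $\xi_i=S^{-1/2}\psi_i$ and $\zeta_i=Lh_i$, and put
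$$\chi_n=\max_i\max\{\|E\xi_i\xi_i^T\|,\|E\zeta_i\zeta_i^T\|\},\qquad \theta_n=-\frac1n\sum_iZ_i^TL^TE(\xi_i\,\xi_i^T\zeta_i).\tag{2}$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

## 3 Asymptotic properties

In the following conditions, $K$ is a constant that does not depend on $n$.

**C1.** $\|\sum_iX_i^TX_i\|\le K$ and $d_n^2/n\to0$, where $d_n=\max\{s_n,\max_{i,j}\|x_{ij,\mathscr A_0}\|^2\}$.

**C2.** Within distance $1/K$ of each $x_{ij}^T\beta_0$, we have $v\circ g\ge1/K$. On the same interval, the functions $g'$, $v\circ g$, $C_{ij}$ and their first derivatives are bounded by $K$ and are $K$-Lipschitz.

**C3.** The norms $\|S^{-1}\|$, $\|\Sigma^{-1}\|$, $\|B\|$ and $\|B^{-1}\|$ are at most $K$.

**C4.** With $\lambda_*=\lambda^{1/(1+\tau)}$, we have $P(\|\hat\beta^{(0)}-\beta_0\|_\infty\le\lambda_*)\to1$ and $\min_{k\in\mathscr A_0}|\beta_{0k}|\ge3\lambda_*$. Also $\|\beta_0\|=o(\sqrt N)$.

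The remaining conditions are used only for the linear model.

**C5.** The link is the identity, $v\equiv1$ and $C_i\equiv0$. The error vectors $e_i=Y_i-\mu_i$ are identically distributed, and $e_i$ and $-e_i$ have the same law. For all unit vectors $u$, $E(u^T\xi_i)^4+E(u^T\zeta_i)^4\le K$.

**C6.** $W_i=w_iI$, and the coordinates of $e_1$ have a common law.

**C7.** $\|S\|\le K$, and $n\sup_{\|M\|\le1}P(|\xi_1^TM\xi_1-\mathrm{tr}M|>\epsilon m)\to0$ for every $\epsilon>0$.

**Remark.** Condition C1 of Fu et al. (2020) gives $d_n=O(p_n)$, so $p_n^2/n\to0$ suffices under their assumption. Bounded covariates give $d_n=O(s_n)$. The quadratic order is the known barrier for general nonlinear estimating equations without bias correction (Portnoy, 1988; Lin et al., 2024). Condition C2 asks that $g''$ be Lipschitz, which is slightly more than they assume and is true for the usual links. Condition C4 replaces their preliminary estimator and their condition on $\lambda$, and it is the only place where $p_n$ enters. Lemma 6 verifies it for a penalized initial estimator when $s_n^2\log(np_n)/n\to0$. No moment of the responses is required, and only C7 bounds the largest eigenvalue of $S$.

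We always assume C1–C4, and we distinguish two cases.

**Case I.** $\chi_nm^2/n=O(1)$.

**Case II.** C5 holds and $m/n\to\gamma\in[0,1)$. If $\gamma>0$, then C6 and C7 also hold.

**Proposition 1.** *In either case, with probability tending to one, (1) has a solution $\hat\beta$ such that*
$$\|\hat\beta-\beta_0\|=O_p\big(\sqrt{d_n/(nm)}\big).$$

From now on, $\hat\beta$ is any solution with this rate.

**Proposition 2.** *In Case I, we have*

*(1) variable selection consistency: $P(\mathscr A=\mathscr A_0)\to1$;*

*(2) asymptotic normality: $T_n-\alpha_n^TB^{-1/2}\theta_n\xrightarrow{d}N(0,1)$.*

*Hence $T_n\xrightarrow{d}N(0,1)$ for every sequence $\alpha_n$ if and only if $\|\theta_n\|\to0$.*

The scores have bounded entries, so $1\le\chi_n=O(m)$. The Cauchy–Schwarz inequality gives $\|\theta_n\|^2=O(\chi_nm^2/n)$. The oracle property therefore holds whenever $m^3/n\to0$, and it holds for $m^2/n\to0$ if $\chi_n$ is bounded. The latter is true, for example, when the $\psi_i$ are centered and have uniformly summable covariances.

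For the next result, let $\hat\Sigma=\sum_iZ_i^T\hat Q\Gamma_iX_i$ and $\hat H=\sum_iZ_i^T\hat Qh_ih_i^T\hat QZ_i$, both evaluated at $\hat\beta$ on the selected set. The sandwich standard error is given by $\widehat{\mathrm{se}}^2=\alpha_n^T\hat\Sigma^{-1}\hat H\hat\Sigma^{-T}\alpha_n/N$.

**Proposition 3.** *In Case II, we have*

*(1) variable selection consistency: $P(\mathscr A=\mathscr A_0)\to1$;*

*(2) asymptotic normality: $T_n\xrightarrow{d}N\{0,1/(1-\gamma)\}$;*

*(3) if C6 holds, $(1-m/n)\,\alpha_n^T(\hat\beta-\beta_0)_{\mathscr A_0}/\widehat{\mathrm{se}}\xrightarrow{d}N(0,1)$.*

Without the factor $1-m/n$, a nominal 95% interval has limiting coverage of about 92% at $\gamma=0.1$ and 67% at $\gamma=0.5$. When $m>n$, the matrix $R_{un}$ is singular and (1) is undefined. The last result covers this range.

**Proposition 4.** *Replace both $\hat Q(\beta)$ and $Q$ by one nonrandom symmetric matrix of norm at most $K$. Assume C1, C2, C4, the bounds on $\Sigma$ and $B$ in C3, and $E(u^Th_i)^4\le K$ for all unit vectors $u$. Then, for every sequence $m$, the conclusions of Propositions 1 and 2 hold with $\theta_n$ replaced by zero.*

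By conditioning, Proposition 4 applies to a matrix computed from other subjects. For instance, one may set aside $o(n)$ subjects, compute $R_{un}$ from them alone, and clip its eigenvalues to a fixed positive interval before inverting it.

## 4 Examples

In Sections 4.1 and 4.2 we take $p_n=s_n=\phi=\alpha_n=1$ and $W_i=I$. Condition C4 holds with $\lambda_*=\beta_0/3$ and any consistent initial estimator.

### 4.1 Binary data: the order $n^{1/3}$ is sharp

Let $n$ be a power of two, and let $(x_{ij})$ consist of $m$ columns of a Hadamard matrix. Let the $y_{ij}$ be independent and follow a logistic model with $1<e^{\beta_0}<b^2$. Put $\mu_0=g(\beta_0)$ and $a_0=\{\mu_0(1-\mu_0)\}^{1/2}$.

Then $\psi_{ij}=x_{ij}\omega_{ij}$, where the $\omega_{ij}$ are independent and equal $\psi_b(e^{-\beta_0/2})$ with probability $\mu_0$ and $-\psi_b(e^{\beta_0/2})$ otherwise. They have variance $\sigma_0^2>0$ and mean
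$$\kappa=a_0\{(1-e^{-\beta_0}/b^2)^2-(1-e^{\beta_0}/b^2)^2\}>0.$$
Orthogonality of the columns gives $S=(\sigma_0^2+\kappa^2)I$. Hence $L=Q=I$ and $B=a_0^2\sigma_0^2$. Moreover,
$$h_{ij}=\{\psi_b(e^{-\eta_{ij}/2})+\psi_b(e^{\eta_{ij}/2})\}(y_{ij}-\mu_{ij}),$$
so $\Sigma$ is a positive constant and C1–C3 hold. By (2),
$$\theta_n=-\frac{a_0\,E\{\sum_j\omega_{1j}\sum_k\omega_{1k}(\omega_{1k}-\kappa)\}}{(\sigma_0^2+\kappa^2)\sqrt N}=-\frac{a_0\{m^2\kappa\sigma_0^2+O(m)\}}{(\sigma_0^2+\kappa^2)\sqrt N}.$$
If $m^3/n\to c\in(0,\infty)$, Proposition 2 yields
$$T_n\xrightarrow{d}N\Big(-\frac{\kappa\sigma_0\sqrt c}{\sigma_0^2+\kappa^2},\,1\Big).$$
The oracle property thus fails although all observations are independent. The cause is that $R_u$ is formed from uncentered scores.

### 4.2 Symmetric margins: the order $n^{1/2}$ is sharp

Let $y_{ij}=\beta_0+e_{ij}$ with $\beta_0=1$ and $b>1$. Each subject has an independent uniform random sign $\varsigma_i$. Given this sign, its errors are independent, take values in $\{-1,0,1\}$, and satisfy
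$$P(e_{ij}=\pm1\mid\varsigma_i)=\frac14+\frac{\varsigma_i}8\pm\frac{\varsigma_i}{8\sqrt m}.$$
Each $e_{ij}$ is symmetric, so $C_i=0$. Put $\tilde e=\sqrt2\,e_1$ and $\sigma=\psi_b(1)/\sqrt2$. Then $\psi_1=\sigma\tilde e$, $\chi_n=1$, and
$$R:=E\tilde e\tilde e^T=\Big(1-\frac1{8m}\Big)I+\frac{\mathbf 1\mathbf 1^T}{8m}.$$
We have $R\mathbf 1=\rho\mathbf 1$ with $\rho\to9/8$, and $B=\sigma^2/\rho$. Since $\psi_b'\ge-4/5$, we have $E\psi_b'(e_{ij})\ge1/10$, and C1–C3 hold.

Conditional independence gives
$$E(\mathbf 1^T\tilde e\,\|\tilde e\|^2)=\frac{m(m-1)}{4\sqrt{2m}},\qquad E|\mathbf 1^T\tilde e|^3=O(m^{3/2}).$$
Also $R^{-1}=\{1+O(1/m)\}I+O(1/m)\mathbf 1\mathbf 1^T$. Therefore
$$B^{-1/2}\theta_n=-\frac{E(\mathbf 1^T\tilde e\;\tilde e^TR^{-1}\tilde e)}{\sqrt{\rho N}}=-\frac m{6\sqrt n}\{1+o(1)\}.$$
If $m^2/n\to c\in(0,\infty)$, then $T_n\xrightarrow{d}N(-\sqrt c/6,1)$. This also shows that the joint symmetry in C5 cannot be weakened to symmetry of the margins.

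### 4.3 Normal and heavy-tailed data: the order $n$ is sharp

Consider the linear model with $W_i=w_iI$ and $w_i$ bounded away from zero.

First let $e_i$ be centered normal with unit variances and eigenvalues bounded away from zero and infinity, as for AR(1) errors. Splitting off an independent white-noise component and conditioning on the rest shows that $\|S^{-1}\|$ is bounded. As functions of a standard normal vector, $u^T\psi_1$ and $\xi_1^TM\xi_1$ have Lipschitz constants $O(1)$ and $O(\sqrt m)$. Gaussian concentration then gives C5, and it gives C7 when $\gamma>0$.

Next let $e_i$ be multivariate normal or $t$ with a fixed exchangeable correlation in $[0,1)$, as in the simulations of Fu et al. (2020). Given the random effect and the scale, the $\psi_{1j}$ are independent with a common mean $\bar\psi$. Thus $S=c_1I+E(\bar\psi^2)\mathbf 1\mathbf 1^T$ with $c_1>0$, and
$$E(u^T\psi_1)^4\le C\{\|u\|^4+E(\bar\psi^4)(u^T\mathbf 1)^4\}.$$
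So C5 and C6 hold, although $\|S\|$ may be of order $m$.

In both models $E\psi_b'>0$ by integration by parts, and C3 reduces to a positive lower bound on the eigenvalues of $\sum_iX_i^TQX_i$. In the exchangeable model, it suffices that the covariates have a nondegenerate Gram matrix after centering within subjects. Proposition 3 gives the oracle property in both models when $m/n\to0$. In the first model, it shows that the property fails for every $\gamma\in(0,1)$.

## 5 Conclusions

This article extends the oracle theorem for RTGEE from bounded to diverging cluster sizes and replaces its cubic condition on all covariates by a quadratic condition on the active ones. Estimating the working matrix from the same subjects causes a bias, which can appear when $m$ is of order $n^{1/3}$ or $n^{1/2}$. Joint symmetry of the errors removes this bias, and a variance inflation then appears at order $n$.

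We have assumed a common number of visits, as the formula for $R_u$ does, and nonrandom tuning parameters. Condition C3 requires information of order $nm$ for each active coefficient. When $m$ diverges, it therefore excludes subject-level covariates under a fixed positive exchangeable correlation. Such mixed rates, and data-driven tuning, remain to be studied.

## Appendix: Proofs

### A.1 Preliminaries

Write $d=d_n$, and let $C$ denote constants independent of $n$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We put $\|Y\|_{L^k}=(E\|Y\|_F^k)^{1/k}$, write $\circ$ for the entrywise product, and let $E_i$ integrate over subject $i$ only. Standard concentration inequalities are used as stated in Boucheron et al. (2013).

The letter $a$ denotes a unit vector in $\mathbb R^{s_n}$, nonrandom unless stated otherwise, and $z_i=Z_ia$. Conditions C1–C3 give
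$$\sum_i\|z_i\|^2\le C,\qquad \|X_i\|_F^2+\|Z_i\|_F^2\le Cd/n,\qquad \|\xi_i\|^2+\|\zeta_i\|^2\le Cm.$$

For independent centered random vectors $f_i$ with norms at most $c$, expanding the fourth power gives
$$\Big\|\sum_if_i\Big\|_{L^4}\le C\Big\{\Big(\sum_iE\|f_i\|^2\Big)^{1/2}+c\Big\}.\tag{A1}$$
If instead $E_if_i=0$, and $f_i^{(j)}$ is any variable not depending on subject $j$, then
$$E\Big\|\sum_if_i\Big\|^2\le\sum_iE\|f_i\|^2+\sum_{i\ne j}E\|f_i-f_i^{(j)}\|^2.\tag{A2}$$
Indeed, $E\langle f_i,f_j\rangle=E\langle f_i-E_jf_i,f_j-E_if_j\rangle$ for $i\ne j$, and $E_j$ is an orthogonal projection in $L^2$.

For a set $\mathcal I$ of at most two subjects, put
$$\hat S_{\mathcal I}=\frac1n\sum_{i\notin\mathcal I}\xi_i\xi_i^T,\qquad \Lambda_{\mathcal I}=\Big(\mathrm{diag}\,\frac1n\sum_{i\notin\mathcal I}\psi_i\psi_i^T\Big)^{1/2}.$$
Let $G_{\mathcal I}=\hat S_{\mathcal I}^{-1}$ if $\lambda_{\min}(\hat S_{\mathcal I})\ge c_0$, and $G_{\mathcal I}=0$ otherwise. Put $L_{\mathcal I}=G_{\mathcal I}S^{-1/2}\Lambda_{\mathcal I}$ and $Q_{\mathcal I}=\Lambda_{\mathcal I}S^{-1/2}L_{\mathcal I}$. These three matrices have bounded norms and do not depend on the subjects in $\mathcal I$. We use subscripts $(i)$ and $(ij)$ for deleted subjects, and a hat when $\mathcal I$ is empty.

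Let $\Omega$ be the event that $\lambda_{\min}(\hat S_{\mathcal I})\ge c_0$ and $\|\Lambda_{\mathcal I}-\Lambda\|\le n^{-1/4}$ for all such $\mathcal I$. On $\Omega$, $\hat Q=R_{un}(\beta_0)^{-1}$. Let $\pi_i=\xi_i^T\hat G\xi_i/n$.

The first lemma uses the resolvent argument of Bai and Zhou (2008) and the small-ball method of Koltchinskii and Mendelson (2015). See Yaskov (2016) for related eigenvalue bounds.

**Lemma 1.** *(a) In both cases, $c_0>0$ can be chosen so that $P(\Omega^c)=O(n^{-k})$ for every $k$.*

*(b) In Case II with $\gamma>0$, $\max_i|\pi_i-\gamma|=o_p(1)$. Moreover, uniformly over unit vectors $u,u'$,*
$$E\Big|u^TG_{(1)}u'-\frac{u^Tu'}{1-\gamma}\Big|\to0,\qquad E\big|\|G_{(1)}u\|^2-(1-\gamma)^{-3}\big|\to0.$$

*Proof. Step 1: regularized inverses.* Consider Case II with $\gamma>0$, and fix $x>0$. Put $G(x)=(\hat S+xI)^{-1}$, define $G_{(i)}(x)$ likewise, and let $\hat\varphi=\mathrm{tr}\,G(x)/m$ and $\kappa_i=\xi_i^TG_{(i)}(x)\xi_i/n$. Deleting a subject changes the trace by at most $1/x$. Hence C7 gives $\max_i|\kappa_i-\gamma\hat\varphi|=o_p(1)$. By the Sherman–Morrison formula,
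$$I=xG(x)+\frac1n\sum_i\frac{G_{(i)}(x)\xi_i\xi_i^T}{1+\kappa_i}.\tag{A3}$$
Taking traces shows that $\hat\varphi$ converges in probability to the positive root $\varphi(x)$ of
$$x\varphi+\frac{\varphi}{1+\gamma\varphi}=1.$$
This root is at most $(1-\gamma)^{-1}$ and equals $(1-\gamma)^{-1}-x(1-\gamma)^{-3}+O(x^2)$.

By C5, $\|u^T\{G(x)-G_{(i)}(x)\}u'\|_{L^2}=O(1/n)$. The Efron–Stein inequality then gives $\mathrm{Var}\{u^TG(x)u'\}=O(1/n)$. Now multiply (A3) by $u^T$ and $u'$ and take expectations. By C5 and Cauchy–Schwarz, $\kappa_i$ may be replaced by $\gamma\varphi(x)$ at a cost $o(1)$. This gives $u^Tu'=E\{u^TG(x)u'\}/\varphi(x)+o(1)$. Thus
$$\sup_{u,u'}\|u^TG_{(1)}(x)u'-\varphi(x)u^Tu'\|_{L^2}\to0.\tag{A4}$$

*Step 2: part (a).* Hoeffding's inequality handles $\Lambda_{\mathcal I}$. For Case I, we use the matrix Chernoff inequality (Tropp, 2012). It states that a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $\varepsilon$ and with total mean $I$, has an eigenvalue below $1/2$ with probability at most $me^{-1/(8\varepsilon)}$. Here $\varepsilon=Cm/n=O(n^{-1/2})$, and deleting two subjects changes the sum by at most $2\varepsilon$. This proves (a) in Case I.

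In Case II, it suffices to prove an exponential bound for $\hat S$. The same argument applies to $n-1$ or $n-2$ subjects, and a union bound then finishes the proof. For a block of $k$ subjects, put $F(u)=k^{-1}\sum\min(|u^T\xi_i|,1)$. This function is subadditive, and $EF(u)\le\|u\|$. By C5 and the Paley–Zygmund inequality, there is $c_1>0$ such that $EF(u)\ge4c_1$ whenever $\|u\|\ge1/2$. For a fixed subspace $\mathcal E$, symmetrization, contraction and the bounded differences inequality give
$$\sup_{u\in\mathcal E,\ \|u\|\le\rho}|F(u)-EF(u)|\le4\rho\sqrt{\dim\mathcal E/k}+c_1/2\tag{A5}$$
with probability at least $1-e^{-kc_1^2/2}$. If $\gamma=0$, take $k=n$, $\mathcal E=\mathbb R^m$ and $\rho=1$, and use $u^T\hat Su\ge F(u)^2$.

If $\gamma>0$, take $k=\lfloor(1-\gamma)n/2\rfloor$. Let $S'$ be the average of $\xi_i\xi_i^T$ over the other subjects, for which $m/(n-k)\to\gamma'=2\gamma/(1+\gamma)<1$. Let $\mathcal E$ be spanned by the eigenvectors of $S'$ with eigenvalue at most $x$. Then $\dim\mathcal E\le2x\,\mathrm{tr}(S'+xI)^{-1}$, and replacing one subject changes $\dim\mathcal E$ by at most one. By Step 1 and bounded differences, $\dim\mathcal E\le3xm/(1-\gamma')$ outside an event of exponentially small probability.

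Apply (A5) conditionally on $S'$, once to $\mathcal E$ with radius one and once to $\mathbb R^m$ with radius $\rho$. For small fixed $x$ and $\rho\le1/2$, we obtain $F\ge3c_1$ on $\{u\in\mathcal E:1/2\le\|u\|\le1\}$ and $F\le c_1$ on $\{\|u\|\le\rho\}$. Write a unit vector as $u=u_1+u_2$, with $u_1\in\mathcal E$ and $u_2\perp\mathcal E$. If $\|u_2\|\ge\rho$, then $u^TS'u\ge x\rho^2$. Otherwise $F(u)\ge F(u_1)-F(u_2)\ge2c_1$. In either situation $u^T\hat Su$ is bounded below.

*Step 3: part (b).* On $\Omega$, $\|G_{(i)}-G_{(i)}(x)-xG_{(i)}^2\|\le Cx^2$ and $\pi_i/(1-\pi_i)=\kappa_i+O(x)$. Letting $n\to\infty$ and then $x\to0$ in Step 1 gives the limits of $\pi_i$ and of $u^TG_{(1)}u'$. Finally,
$$\|G_{(1)}u\|^2=u^T\{G_{(1)}-G_{(1)}(x)\}u/x+O(x),$$
so (A4) and the expansion of $\varphi$ give the last limit. ∎

All variables whose moments we bound are at most a power of $n$. By Lemma 1(a), identities valid on $\Omega$ can therefore be used inside expectations with negligible error.

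Put $\ell_{\mathcal I}=\|\Lambda_{\mathcal I}-\Lambda\|_F$. Apply (A1) to $(\hat S-I)z$, to $(\hat\Lambda^2-\Lambda^2)z$ and to $\hat\Lambda^2-\Lambda^2$. Deleting subjects changes $\hat S$ by $O(m/n)$ and $\hat\Lambda^2$ by $O(1/n)$. Since $G_{\mathcal I}-I=-G_{\mathcal I}(\hat S_{\mathcal I}-I)$, for every unit vector $z$,
$$\|\ell_{\mathcal I}\|_{L^4}+\|(G_{\mathcal I}-I)z\|_{L^4}+\|(L_{\mathcal I}-L)z\|_{L^4}+\|(Q_{\mathcal I}-Q)z\|_{L^4}\le C\sqrt{m/n}.\tag{A6}$$
Together with $\pi_i\le Cm/n$, this shows that Lemma 1(b) also holds for $\gamma=0$.

If $\mathcal J=\mathcal I\cup\{j\}$ with $j\notin\mathcal I$, and $n_j=n+\xi_j^TG_{\mathcal J}\xi_j$, then on $\Omega$, in operator norm,
$$\begin{aligned}G_{\mathcal I}&=G_{\mathcal J}-G_{\mathcal J}\xi_j\xi_j^TG_{\mathcal J}/n_j,\\ L_{\mathcal I}&=L_{\mathcal J}-G_{\mathcal J}\xi_j\xi_j^TL_{\mathcal J}/n_j+O(1/n),\\ Q_{\mathcal I}&=Q_{\mathcal J}-L_{\mathcal J}^T\xi_j\xi_j^TL_{\mathcal J}/n_j+O(1/n).\end{aligned}\tag{A7}$$
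Finally, let $\zeta_{i,\mathcal I}=S^{-1/2}\Lambda_{\mathcal I}h_i$. Because $h_i$ has bounded entries,
$$L_{\mathcal I}h_i=G_{\mathcal I}\zeta_{i,\mathcal I},\qquad Q_{\mathcal I}h_i=L_{\mathcal I}^T\zeta_{i,\mathcal I},\qquad\|\zeta_{i,\mathcal I}-\zeta_i\|\le C\ell_{\mathcal I}.\tag{A8}$$

### A.2 Expansion of the estimating function

For an $n\times m$ matrix $V$, let $\Lambda(V)$ be the diagonal matrix of its column norms. Put $\mathcal K(V)=\Lambda(V)(V^TV)^{-1}$ and $\mathcal Q(V)=\mathcal K(V)\Lambda(V)$.

**Lemma 2.** *Suppose $\|(V^TV)^{-1}\|$ and $\|\Lambda(V)\|$ are bounded. For $\|H\|_F$ small enough,*
$$\|\mathcal Q'(V)[H]\|_F+\|\{\mathcal K(V+H)-\mathcal K(V)\}(V^TV)^{1/2}\|_F\le C\|H\|_F,$$
$$\|\mathcal Q(V+H)-\mathcal Q(V)-\mathcal Q'(V)[H]\|_F\le C\|H\|_F^2.$$

*Proof.* Put $\Theta=(V^TV)^{-1/2}$, $O=V\Theta$ and $F=H\Theta$. Then $O^TO=I$ and
$$\{(V+H)^T(V+H)\}^{-1}=\Theta(I+O^TF+F^TO+F^TF)^{-1}\Theta.$$
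By the Neumann series, the middle factor has a linear term of Frobenius norm $O(\|H\|_F)$ and a remainder of Frobenius norm $O(\|H\|_F^2)$. The same is true of $\Lambda(V+H)$, because the column norms are bounded below. Multiplying these expansions proves the claims. ∎

Let $\beta$ be supported on $\mathscr A_0$, with $(\beta-\beta_0)_{\mathscr A_0}=\delta/\sqrt N$, and regard all functions of $\beta$ as functions of $\delta$. We work on the ball $\mathcal B=\{\|\delta\|\le K_1\sqrt d\}$, for an arbitrary fixed $K_1$. Put $t_i=X_i\delta$, stack these vectors into $t\in\mathbb R^N$, and define the seminorm $|\delta|_*=m^{1/4}\|t\|_4$. On $\mathcal B$,
$$\|t\|\le C\|\delta\|,\qquad\|t\|_\infty\le\sqrt{d/N}\,\|\delta\|\to0,\qquad|\delta|_*\le C(d/n)^{1/4}\|\delta\|.\tag{A9}$$

We have $Z_i(\delta)=\mathrm{diag}\{\omega_{ij}(t_{ij})\}X_i$, where $\omega_{ij}$ is $g'/(\phi\,v\circ g)^{1/2}$ shifted to the true predictor. The functions $\psi_b'(r)$ and $r\psi_b'(r)$ are Lipschitz with compact support. So by C2, $\omega_{ij}$, $\psi_{ij}$ and $h_{ij}$ are bounded functions of $t_{ij}$ with bounded Lipschitz derivatives, uniformly in $y_{ij}$. A dot denotes the derivative at zero.

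Let $V(\delta)$ have rows $\psi_i(\delta)^T/\sqrt n$, so that $\hat Q(\delta)=\mathcal Q\{V(\delta)\}$. Let $\dot V[\delta]$ have rows $(\dot\psi_i\circ t_i)^T/\sqrt n$. Define
$$M_a=\sum_iz_ih_i^T,\qquad\dot M_a[\delta]=\sum_i(\dot\omega_i\circ X_ia\circ t_i)h_i^T,\qquad\nu=\sup_{\|a\|=\|\delta\|=1}\|\dot M_a[\delta]\|_F.$$
Let $\bar U(\delta)=U_n(\beta)_{\mathscr A_0}/\sqrt N$. Write $\hat U_i=Z_i^T\hat Qh_i$ and $U_i^0=Z_i^TQh_i$, with sums $\hat U$ and $U^0$.

**Lemma 3.** *On $\Omega$, for large $n$ and $\delta\in\mathcal B$, we have $\bar U(\delta)=\hat U-J\delta+r(\delta)$. Here $J=J_1+J_2+J_3$, with*
$$J_1=\sum_iZ_i^T\hat Q\Gamma_iX_i,\quad a^TJ_2\delta=-\langle\hat Q,\dot M_a[\delta]\rangle,\quad a^TJ_3\delta=-\langle\mathcal Q'(V)[\dot V[\delta]],M_a\rangle,$$
*and, for all unit vectors $a$,*
$$|a^Tr(\delta)|\le C\big(1+\nu+\|M_a\|_F/\sqrt n\big)\big(|\delta|_*^2+\|\delta\|^2/\sqrt n\big).$$
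*Under C5, $J_2=0$, $\nu=0$, and $|\delta|_*^2$ may be replaced by $\|t\|_4^2$.*

*Proof.* We have $a^T\bar U(\delta)=\langle\hat Q(\delta),\sum_iZ_i(\delta)a\,h_i(\delta)^T\rangle$. The second factor is the sum of $M_a$, a linear term and a remainder. The linear term is $\dot M_a[\delta]-\sum_iz_i(\Gamma_it_i)^T$, and its Frobenius norm is at most $C(1+\nu)\|\delta\|$. The remainder has nuclear norm at most
$$C\sum_i\|X_ia\|\big(\|t_i\|_4^2+\|t_i\|_\infty\|t_i\|+\sqrt m\,\|t_i\|_\infty^2\big)\le C|\delta|_*^2.$$
Under C5, only the first term in parentheses is present.

For the first factor, $\|V(\delta)-V\|_F\le C\|\delta\|/\sqrt n$ and $\|V(\delta)-V-\dot V[\delta]\|_F\le C\|t\|_4^2/\sqrt n$. Lemma 2 gives $\|\hat Q(\delta)-\hat Q\|_F\le C\|\delta\|/\sqrt n$ and
$$\|\hat Q(\delta)-\hat Q-\mathcal Q'(V)[\dot V[\delta]]\|_F\le C(\|t\|_4^2/\sqrt n+\|\delta\|^2/n).$$
Now $a^Tr(\delta)$ is the sum of three inner products: the last matrix with $M_a$, the matrix $\hat Q(\delta)-\hat Q$ with the linear term, and $\hat Q(\delta)$ with the remainder. Since $\|\hat Q(\delta)\|\le C$, the bound follows. ∎

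By C4, with probability tending to one, $\Delta_k=1$ for $k\notin\mathscr A_0$ and $\Delta_k\le1/2$ for $k\in\mathscr A_0$. This proves every selection statement. On this event, (1) forces $\beta$ to vanish outside $\mathscr A_0$ and reduces to $\bar U(\delta)+\varpi(\delta)=0$. The function $\varpi$ is continuous, and $\|\varpi(\delta)\|\le\|\beta\|/\sqrt N=o(1)$ on $\mathcal B$. Equivalently,
$$\delta=\Sigma^{-1}\{\hat U-(J-\Sigma)\delta+r(\delta)+\varpi(\delta)\}.\tag{A10}$$
Proposition 1 follows once we show that
$$\|\hat U\|=O_p(\sqrt d),\qquad\|J-\Sigma\|=o_p(1),\qquad\sup_{\mathcal B}\|r(\delta)\|=o_p(\sqrt d).\tag{A11}$$
Indeed, for large $K_1$ the right side of (A10) then maps $\mathcal B$ continuously into itself with probability arbitrarily close to one, and Brouwer's theorem applies.

### A.3 Case I and Proposition 4

In Case I, $m=O(\sqrt n)$, so $dm/n\to0$. Also $(\chi_nm)^3\le C(\chi_nm^2)^2=O(n^2)$, so $\chi_nm/n=O(n^{-1/3})$.

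**Lemma 4.** *In Case I, the following hold uniformly in $a$.*

*(a) $E\{a^T(\hat U-U^0-\theta_n)\}^2\le C\chi_nm/n$.*

*(b) On $\Omega$, $\|a^T(J-\Sigma)\|\le(1+\|\hat Q-Q\|_F)\varrho(a)$, where $\|\varrho(a)\|_{L^4}\le C\sqrt{(d+m)/n}$.*

*(c) $\|\hat Q-Q\|_F+\nu+\sup_a\|M_a\|_F/\sqrt n=O_p(1)$.*

*Proof.* (a) By (A7), $a^T(\hat U-U^0)=\sum_if_i+\sum_i\tilde f_i+O(\sqrt{m/n})$, where
$$f_i=z_i^T(Q_{(i)}-Q)h_i,\qquad\tilde f_i=-\frac{(\xi_i^TL_{(i)}z_i)(\xi_i^TL_{(i)}h_i)}{n+\xi_i^TG_{(i)}\xi_i}.$$
We have $E_if_i=0$. By (A8),
$$f_i=\{(L_{(i)}-L)z_i\}^T\zeta_i+(L_{(i)}z_i)^T(\zeta_{i,(i)}-\zeta_i),$$
so (A6) gives $Ef_i^2\le C\|z_i\|^2\chi_nm/n$. Define $f_i^{(j)}$ by using $Q_{(ij)}$ in place of $Q_{(i)}$. Applying (A7) and (A8), and integrating over subject $i$ first, we get
$$E(f_i-f_i^{(j)})^2\le\frac{Cm}{n^2}\Big[E\{(\xi_j^TL_{(ij)}z_i)^2(\chi_n+\ell_{(ij)}^2)\}+\|z_i\|^2\Big].$$
Since $\sum_jE\xi_j\xi_j^T=nI$, (A6) gives
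$$\sum_{j\ne i}E(\xi_j^TL_{(ij)}z_i)^2\le Cn(1+\chi_nm/n)\|z_i\|^2\le Cn\|z_i\|^2.$$
Also $E\{(\xi_j^TL_{(ij)}z_i)^2\ell_{(ij)}^2\}\le C\chi_n\|z_i\|^2$. Hence (A2) yields $E(\sum_if_i)^2\le C\chi_nm/n$.

Next put $\tilde f_i^0=-(\xi_i^TLz_i)(\xi_i^T\zeta_i)/n$. These variables are independent, and their sum has mean $a^T\theta_n$ and variance at most $C\chi_nm^2/n^2$. We pass from $\tilde f_i$ to $\tilde f_i^0$ in three steps, noting that $|\xi_i^TL_{(i)}h_i|+|\xi_i^T\zeta_i|\le Cm$ and $\|\xi_i^TLz_i\|_{L^2}\le C\sqrt{\chi_n}\|z_i\|$.

- In the first factor, $\|\xi_i^T(L_{(i)}-L)z_i\|_{L^2}\le C\|z_i\|\sqrt{\chi_nm/n}$.
- In the second factor, conditionally on subject $i$, $\xi_i^T(L_{(i)}-L)h_i$ has $L^2$ norm at most $Cm\sqrt{m/n}$.
- The denominator is $n\{1+O(m/n)\}$.

Thus $\|\tilde f_i-\tilde f_i^0\|_{L^2}\le C\|z_i\|(m/n)\sqrt{\chi_nm/n}$. Summing, with $\sum_i\|z_i\|\le C\sqrt n$ and $m=O(\sqrt n)$, proves (a).

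(b) First replace $\hat Q$ by $Q$ in $a^T(J_1+J_2-\Sigma)$. The result is a sum of independent centered vectors. The $i$th has norm at most $C\sqrt{d/n}\,\|X_ia\|$. For $J_2$, this holds because the rows of $X_i$ have norm at most $\sqrt{d/N}$ and $\|Qh_i\|\le C\sqrt m$. By (A1), the sum has $L^4$ norm at most $C\sqrt{d/n}$.

The replacement changes $a^TJ_1$ by at most $C\{\sum_i\|(\hat Q-Q)z_i\|^2\}^{1/2}$, which has $L^4$ norm at most $C\sqrt{m/n}$ by (A6). It changes $a^TJ_2$ by at most $\|\hat Q-Q\|_F\,\nu(a)$, where $\nu(a)$ is the Hilbert–Schmidt norm of the map $\delta\mapsto\dot M_a[\delta]$. This map is a sum of independent centered terms of Hilbert–Schmidt norm at most $C\sqrt{d/n}\,\|X_ia\|$. Hence $\|\nu(a)\|_{L^4}\le C\sqrt{d/n}$.

Finally, $\|a^TJ_3\|\le C\|M_a\|_F/\sqrt n$ by Lemma 2, and $\|M_a\|_{L^4}\le C\sqrt m$ by (A1).

(c) Sum the squared bounds for $(\hat Q-Q)z$, $\nu(a)$ and $M_a$ over orthonormal bases. The three quantities are then $O_p(m/\sqrt n)$, $O_p(d/\sqrt n)$ and $O_p(\sqrt{dm/n})$, respectively. ∎

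**Proof of Proposition 1 in Case I and of Proposition 2.** We have $E\|U^0\|^2=\mathrm{tr}B\le Kd$ and $\|\theta_n\|=O(1)$. Lemmas 3 and 4 give
$$\|\hat U-U^0\|^2=O_p(1+dn^{-1/3}),\qquad\|J-\Sigma\|_F^2=O_p\{d(d+m)/n\}=o_p(1),$$
$$\|r(\delta)\|\le O_p(1)\,|\delta|_*^2+o_p(1)\quad\text{uniformly on }\mathcal B.\tag{A12}$$
With (A9), these bounds imply (A11), and hence Proposition 1.

Let $\hat\delta\in\mathcal B$ solve (A10). The main step is to show that $|\hat\delta|_*=o_p(1)$. Since $|a^TU_i^0|\le C\sqrt{dm/n}$, we have
$$\sup_a\sum_iE(a^TU_i^0)^4\to0,\tag{A13}$$
and so $E(a^TU^0)^4\le C$. The matrices $X_i\Sigma^{-1}$ have $N$ rows in total, each of squared norm at most $Cd/N$. Applying the fourth-moment bound and Lemma 4(b) to each row gives
$$E|\Sigma^{-1}U^0|_*^4\le CmN(d/N)^2=Cd^2/n,$$
$$\sup_{\mathcal B}|\Sigma^{-1}(J-\Sigma)\delta|_*^4=O_p\Big[\frac{d^2}n\Big\{\frac{d(d+m)}n\Big\}^2\Big].$$
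By (A9), $|\Sigma^{-1}(\hat U-U^0)|_*^4=O_p(d/n+d^3n^{-5/3})$. All three bounds tend to zero. Hence (A9), (A10) and (A12) give
$$|\hat\delta|_*\le o_p(1)+O_p(1)(d/n)^{1/4}|\hat\delta|_*^2\le o_p(1)+O_p(d/\sqrt n)\,|\hat\delta|_*.$$
Therefore $|\hat\delta|_*=o_p(1)$, and $\|r(\hat\delta)\|=o_p(1)$.

Lemma 4(b) also gives $a^T(J-\Sigma)\hat\delta=o_p(1)$. By (A10) and Lemma 4(a),
$$a^T\Sigma\hat\delta=a^TU^0+a^T\theta_n+o_p(1).$$
Take $a$ proportional to $B^{-1/2}\alpha_n$. Since $\mathrm{Cov}(U^0)=B$ and (A13) is Lyapunov's condition, part (2) follows. For the final equivalence, choose $\alpha_n$ proportional to $B^{-1/2}\theta_n$. ∎

**Proof of Proposition 4.** Now $\hat U=U^0$ and $J_3=0$, and the event $\Omega$ is not needed. The proof of Lemma 3 gives $\|r(\delta)\|\le C|\delta|_*^2$. The first paragraph of the proof of Lemma 4(b) gives $\|a^T(J-\Sigma)\|_{L^4}\le C\sqrt{d/n}$. Neither argument restricts $m$. Also $\sum_iE(a^TU_i^0)^4\le C\sum_i\|z_i\|^4\le Cd/n$, which is (A13). The preceding proof therefore applies with $d$ in place of $d+m$. ∎

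### A.4 Case II

We condition on the errors up to their signs. Boot and Ligtenberg (2023) used this device for tests based on many moment conditions.

Write $e_i=\epsilon_ie_i^*$, where the $\epsilon_i$ are independent uniform signs, independent of $\mathcal F=\sigma(e_1^*,\ldots,e_n^*)$. Since $\psi_b$ is odd, $\Omega$, $\hat Q$, $\Gamma_i$, $\dot\psi_i$ and $\hat B=\sum_i\hat U_i\hat U_i^T$ are $\mathcal F$-measurable. Each of $\psi_i$, $h_i$ and $\hat U_i$ is $\epsilon_i$ times an $\mathcal F$-measurable vector. On $\Omega$, put $\bar J=E(J\mid\mathcal F)$.

**Lemma 5.** *In Case II:*

*(a) $\|\hat B\|=O_p(1)$, $\max_i|a^T\hat U_i|=o_p(1)$, and $a^T\hat Ba=a^TBa/(1-\gamma)+o_p(1)$;*

*(b) $\|J_1-\Sigma/(1-\gamma)\|=o_p(1)$;*

*(c) $\|\bar J-\Sigma\|=o_p(1)$, and on $\Omega$, $E\{\|a^T(J-\bar J)\|^2\mid\mathcal F\}\le Cd/n$ for every $\mathcal F$-measurable unit vector $a$.*

*Proof.* By C5 and Minkowski's inequality, every nonrandom matrix $M$ satisfies
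$$\|M\xi_i\|_{L^4}+\|M\zeta_i\|_{L^4}\le C\|M\|_F.\tag{A14}$$
Put $\rho_i=\xi_i^T\hat Lh_i/n$, so that $|\rho_i|\le Cm/n$. Under C6, $\Lambda=\sigma I$ for a scalar $\sigma$, and $\zeta_i=\sigma w_i\xi_i$. So for $\gamma>0$, (A8) and Lemma 1(b) give
$$\max_i|\rho_i-\gamma\sigma w_i|=o_p(1).\tag{A15}$$

(a) Put $q_i=Z_i^TQ_{(i)}h_i$ and $q_i'=Z_i^TL_{(i)}^T\xi_i$. By (A7), simultaneously for all $a$,
$$a^T\hat U_i=a^Tq_i-\rho_i\,a^Tq_i'+O(\|z_i\|\sqrt m/n).\tag{A16}$$
Define $q_i^{(j)}$ by deleting subject $j$ as well. Use (A7), (A8) and (A14), integrating over subject $i$ and then over subject $j$. This gives
$$\|q_i\|_{L^4}\le C\sqrt{d/n},\qquad\|q_i-q_i^{(j)}\|_{L^4}\le C\sqrt{d/n}\,\sqrt m/n.$$
By (A2),
$$E\Big\|\sum_i(q_iq_i^T-E_iq_iq_i^T)\Big\|_F^2\le C(d^2/n+d^2m/n^2)\to0.\tag{A17}$$
Also $\|\sum_iE_iq_iq_i^T\|\le C(1+\max_i\ell_{(i)}^2)$. This is $O_p(1)$, because $\ell_{(i)}\le\|\hat\Lambda-\Lambda\|_F+C\sqrt m/n$. The same statements hold for $q_i'$. Hence (A16) gives $\|\hat B\|=O_p(1)$. Since $\sum_iE(\|q_i\|^4+\|q_i'\|^4)\le Cd^2/n$, it also gives $\max_i|a^T\hat U_i|=o_p(1)$.

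To find the limit, compare the three variables
$$a^Tq_i=(L_{(i)}z_i)^T\zeta_{i,(i)},\qquad(L_{(i)}z_i)^T\zeta_i,\qquad\tilde q_i=(G_{(i)}Lz_i)^T\zeta_i.$$
Their differences have second moments $o(1)\|z_i\|^2$, uniformly in $i$. For the second and third, this follows from $\|\Lambda_{(i)}-\Lambda\|\le n^{-1/4}$. For the first and second with $\gamma=0$, it follows from (A6) and (A8). With $\gamma>0$, it follows from $\|S\|\le K$ and
$$\zeta_{i,(i)}-\zeta_i=w_iS^{-1/2}(\Lambda_{(i)}-\Lambda)S^{1/2}\xi_i.$$
When $\gamma>0$, the second variable equals $\sigma w_i\,a^Tq_i'$. When $\gamma=0$, $\max_i|\rho_i|\to0$. In both situations, (A15)–(A17) yield
$$a^T\hat Ba=(1-\gamma)^2\sum_i(a^Tq_i)^2+o_p(1)=(1-\gamma)^2\sum_iE_i\tilde q_i^2+o_p(1).$$
If $\gamma=0$, the last sum is $a^TBa+o_p(1)$ by (A6). If $\gamma>0$, it equals $\sum_i\sigma^2w_i^2\|G_{(i)}Lz_i\|^2$, which is $(1-\gamma)^{-3}a^TBa+o_p(1)$ by Lemma 1(b).

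(b) On $\Omega$, $J_1$ is within $Cn^{-1/4}$ in operator norm of $\tilde J=\sum_i(LZ_i)^T\hat GL\Gamma_iX_i$. By (A7), replacing $\hat G$ by $G_{(i)}$ in the $i$th term changes $E\tilde J$ by $O(\sqrt m/n)$ in operator norm. Independence and Lemma 1(b) then give $\|E\tilde J-\Sigma/(1-\gamma)\|\to0$.

Let $\tilde J^{(j)}$ omit the $j$th term and use $G_{(j)}$ in the others. Then
$$\|\tilde J-\tilde J^{(j)}\|_F\le\frac{Cd}n+\frac1n\sum_{i\ne j}\|(LZ_i)^TG_{(j)}\xi_j\|\,\|(L\Gamma_iX_i)^TG_{(j)}\xi_j\|.$$
By (A14), the right side has $L^2$ norm at most $Cd/n$. The Efron–Stein inequality gives $E\|\tilde J-E\tilde J\|_F^2\le Cd^2/n\to0$.

(c) Write $J_3=\sum_{i,j}J_{3,ij}$, where $J_{3,ij}$ uses the $i$th term of $M_a$ and the $j$th row of $\dot V[\delta]$. Put $k_j=\dot\psi_j\circ t_j$. The map $\mathcal Q$ depends on $V$ only through $V^TV$, so row $j$ enters through $(\psi_jk_j^T+k_j\psi_j^T)/n$. Hence $J_{3,ij}$ is $\epsilon_i\epsilon_j$ times an $\mathcal F$-measurable matrix, and $\bar J=J_1+\sum_iJ_{3,ii}$.

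By Lemma 2, the functional $H\mapsto z_i^T\mathcal Q'(V)[H]h_i$ has norm at most $C\|z_i\|\sqrt m$. Splitting it by rows gives
$$\sum_j\|a^TJ_{3,ij}\|^2\le C\|z_i\|^2\,\frac mn\max_j\|X_j\|^2\le C\|z_i\|^2md/n^2.$$
The products $\epsilon_i\epsilon_j$ with $i<j$ are orthonormal, so the conditional bound follows.

For the diagonal terms, direct differentiation gives
$$a^TJ_{3,ii}\delta=\rho_i\,z_i^T\hat\Lambda R_u^{-1}k_i+\frac1n(\xi_i^T\hat Lz_i)(k_i^TR_u^{-1}\hat\Lambda h_i)+O(\|z_i\|\|k_i\|\sqrt m/n),$$
where the last term comes from differentiating $\hat\Lambda$. We sum over $i$, uniformly over unit vectors $a$ and $\delta$.

- The last terms sum to $O(\sqrt m/n)$.
- By (A7) and (A14), $\sum_i\|Z_i^T\hat L^T\xi_i\|^2=O_p(d)$. So the middle terms sum to $O_p(\sqrt{dm}/n)$.
- If $\gamma=0$, the first terms sum to $O(m/n)$. If $\gamma>0$, they sum to $-\gamma\,a^TJ_1\delta+o_p(1)$, by (A15), $w_ik_i=-\Gamma_iX_i\delta$ and $\|\hat\Lambda-\sigma I\|\to0$.

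Thus $\|\bar J-(1-\gamma)J_1\|=o_p(1)$, and (b) completes the proof. ∎

**Proof of Proposition 1 in Case II and of Proposition 3.** Along a subsequence with $m\le\sqrt n$, Case I applies because $\chi_n\le\sqrt K$, and $\theta_n=0$ by symmetry. For Proposition 1 and part (2), we may therefore assume $m>\sqrt n$. Then $d\le m$ for large $n$, so $\|t\|_4^2\le C\|\delta\|^2/\sqrt n$. Lemma 3 gives
$$\sup_{\mathcal B}|a^Tr(\delta)|\le C(1+\|M_a\|_F/\sqrt n)\,K_1^2d/\sqrt n.$$
For an $\mathcal F$-measurable unit vector $a$, we have $E(\|M_a\|_F^2\mid\mathcal F)\le Cm$, so this bound is $o_p(1)$. Its supremum over all $a$ is $O_p(d^{3/2}/\sqrt n)=o_p(\sqrt d)$. By Lemma 5, $E(\|\hat U\|^2\mid\mathcal F)=\mathrm{tr}\hat B=O_p(d)$ and $\|J-\bar J\|_F^2=O_p(d^2/n)$. Thus (A11) holds, and Proposition 1 follows.

Put $\hat a=\bar J^{-T}\Sigma^Ta$. This vector is $\mathcal F$-measurable, and $\|\hat a-a\|=o_p(1)$. By (A10) and Lemma 5(c),
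$$a^T\Sigma\hat\delta=\hat a^T\{\hat U-(J-\bar J)\hat\delta+r(\hat\delta)+\varpi(\hat\delta)\}=\hat a^T\hat U+o_p(1).$$
Given $\mathcal F$, the variable $(\hat a-a)^T\hat U$ has second moment at most $\|\hat a-a\|^2\|\hat B\|=o_p(1)$. Also given $\mathcal F$, $a^T\hat U$ is a weighted sum of independent signs. By Lemma 5(a), its largest weight tends to zero and its variance is $a^TBa/(1-\gamma)+o_p(1)$. The conditional Lindeberg theorem proves part (2).

The proof of part (3) does not use $m>\sqrt n$. By (A9) and Lemma 2, $\|\hat\Sigma-J_1\|=o_p(1)$. Put $\mathcal K_1=\mathcal K\{V(\hat\delta)\}$ and $\mathcal K_0=\mathcal K(V)$. Under C6,
$$\begin{aligned}\hat Q(\hat\delta)h_i(\hat\delta)-\hat Qh_i={}&\hat Q(\hat\delta)\{h_i(\hat\delta)-h_i\}+\sigma w_i(\mathcal K_1-\mathcal K_0)\psi_i\\&+\mathcal K_1\{\hat\Lambda(\hat\delta)-\hat\Lambda\}h_i+(\mathcal K_1-\mathcal K_0)(\hat\Lambda-\Lambda)h_i.\end{aligned}$$
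The squared norms of the first two terms sum over $i$ to $O_p(d)$. For the second term, this follows from $\sum_i\psi_i\psi_i^T=nV^TV$ and Lemma 2. The last two terms have norm $O_p(\sqrt{d/n})$, uniformly in $i$. Therefore
$$\sup_a\sum_i\big[z_i^T\{\hat Q(\hat\delta)h_i(\hat\delta)-\hat Qh_i\}\big]^2=O_p(d^2/n).$$
Since $\|\hat B\|=O_p(1)$, it follows that $\|\hat H-\hat B\|=o_p(1)$. Lemma 5 now gives
$$N\,\widehat{\mathrm{se}}^2=(1-\gamma)\,\alpha_n^T\Sigma^{-1}B\Sigma^{-T}\alpha_n+o_p(1).$$
Combining this with part (2), applied in the direction $B^{1/2}\Sigma^{-T}\alpha_n$, proves part (3). ∎

### A.5 The initial estimator and the scale

The next lemma follows the standard argument of Negahban et al. (2012). We include it to show that C4 can hold for exponentially large $p_n$, with arbitrary dependence within subjects. Suitable losses include $\log\cosh(y-\eta)$ for a fixed symmetric marginal error law, and the logistic deviance for binary data with bounded linear predictors.

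**Lemma 6.** *Suppose that $|x_{ijk}|\le K$ and $s_n^2\log(np_n)/n\to0$. Suppose also that $N^{-1}\sum_{i,j}(x_{ij}^Tu)^2\ge\|u\|^2/K$ on the cone $\|u_{\mathscr A_0^c}\|_1\le3\|u_{\mathscr A_0}\|_1$. Let $l(y,\eta)$ be convex in $\eta$, with its first three $\eta$-derivatives bounded by $K$. Assume $El'=0$ and $El''\ge1/K$ at each $(y_{ij},x_{ij}^T\beta_0)$.*

*Put $\mathcal L(\beta)=N^{-1}\sum_{i,j}l(y_{ij},x_{ij}^T\beta)$ and $\lambda_0=C_0\{\log(np_n)/n\}^{1/2}$, with $C_0$ large. With probability tending to one, every minimizer $\hat\beta^{(0)}$ of $\mathcal L(\beta)+\lambda_0\|\beta\|_1$ satisfies $\|\hat\beta^{(0)}-\beta_0\|\le5K^2\sqrt{s_n}\,\lambda_0$.*

*Proof.* By Hoeffding's inequality over subjects, all entries of $\nabla\mathcal L$ and of $\nabla^2\mathcal L-E\nabla^2\mathcal L$ at $\beta_0$ are at most $\lambda_0/2$ in absolute value, with probability tending to one. For $u$ on the segment from $0$ to $\hat\beta^{(0)}-\beta_0$, convexity gives
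$$0\le\mathcal L(\beta_0+u)-\mathcal L(\beta_0)-u^T\nabla\mathcal L(\beta_0)\le\tfrac12\lambda_0(3\|u_{\mathscr A_0}\|_1-\|u_{\mathscr A_0^c}\|_1).$$
So $u$ lies in the cone, and $\|u\|_1\le4\sqrt{s_n}\|u\|$. Suppose $\|u\|=5K^2\sqrt{s_n}\lambda_0$. Since $s_n\lambda_0\to0$, we have $\max_{i,j}|x_{ij}^Tu|\to0$ and $\lambda_0\|u\|_1^2=o(\|u\|^2)$. Taylor's theorem then bounds the middle expression below by $\|u\|^2/(3K^2)$. Hence $\|u\|\le4.5K^2\sqrt{s_n}\lambda_0$, a contradiction. ∎

In Case I, the scale may also be estimated. Suppose $\hat\phi-\phi=O_p(N^{-1/2})$, the bounds on $C_{ij}$ in C2 hold jointly in the predictor and the scale, and $Eh_i(\beta_0)=0$ for every scale near $\phi$. Treat $\sqrt N(\hat\phi-\phi)$ as an extra coordinate of $\delta$. In the remainder bounds of Lemma 3, $|t_{ij}|$ increases by $O_p(N^{-1/2})$, so $|\delta|_*$ increases by $O_p(n^{-1/4})$. The extra column of $\Sigma$ is zero, and the proof of Lemma 4(b) shows that the extra column of $J$ has norm $o_p(1)$. Its contribution can be absorbed in $r(\delta)$ without changing (A12). Propositions 1 and 2 therefore remain valid in Case I with $\hat\phi$ in place of $\phi$.
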